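\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\dd}{\mathrm d}
\newcommand{\OO}{\mathcal O}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}

\title{Regularisation by noise for the probability-flow ODE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A diffusion remains well posed for drifts far too rough for an ordinary differential equation. Its probability-flow ODE (PF-ODE) has the same drift and no noise, and the standard well-posedness theory for it requires a derivative of the drift and of the score. We ask whether the PF-ODE nevertheless inherits the regularising effect of the noise.

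We show that it does for gradient drifts $-\nabla V$, and we find the thresholds. Let $V$ have H\"older exponent $\beta$ in space and $\tau$ in time. If $\beta>1$, or if $\beta$ and $\tau$ both exceed $1/2$, the PF-ODE generates a unique flow of $C^1$ diffeomorphisms, which reproduces the marginals of the diffusion. The drift and the score may be distributions, and the velocity need not have bounded variation. The main step is a result on ordinary differential equations: a curl-free field with any positive H\"older exponent has a $C^1$ flow as soon as it transports a positive density that is H\"older continuous of order greater than $1/2$ in space-time.

If $\beta<1/2$, or if $\beta<1$ and $\tau<1/2$, we construct examples in every dimension $d\ge2$ in which the velocity is continuous but every measurable choice of trajectories produces a singular law. Above the thresholds, the sampling error is linear in the error of a learned velocity.
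\end{abstract}

\noindent Probability-flow ODE; distributional drift; regularisation by noise; continuity equation.

\tableofcontents

\section{Singular drifts and deterministic samplers}

\subsection{The probability flow of a singular diffusion}

Consider, on $\R^d$ or on $\T^d=\R^d/\mathbb Z^d$, the diffusion
\begin{equation}\label{eq:sde}
\dd X_t=f(X_t,t)\,\dd t+\sqrt2\,\dd W_t,\qquad X_0\sim p_0 .
\end{equation}
Its density solves the Fokker--Planck equation
\begin{equation}\label{eq:fp}
\partial_tp=\Div(\nabla p-pf).
\end{equation}
This is formally the continuity equation of the probability-flow ODE \cite{Song}
\begin{equation}\label{eq:pf}
\tfrac{\dd}{\dd t}Z(t,x)=v(Z(t,x),t),\qquad Z(0,x)=x,\qquad v=f-\nabla\log p .
\end{equation}
We say that $Z$ \emph{mimics} $X$ if $Z(t,X_0)$ has density $p_t$ for every $t$.

Cont \cite{Cont} proves that \eqref{eq:pf} has a unique regular Lagrangian flow, which mimics $X$, when $f$ is $BV$, the score $\nabla\log p$ is Sobolev, and both satisfy growth and one-sided divergence bounds. Much less is needed for \eqref{eq:fp}. After his Theorem~4.5 he attributes the gap to regularisation by noise, which acts on \eqref{eq:sde} and not on \eqref{eq:pf}.

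For general drifts this is correct: if $\Div f=0$ and $p$ is constant, then $v=f$. One of his own examples points the other way. In the stationary state of the drift $-\operatorname{sign}x$, discussed in \cite[Section~3]{Cont}, the score cancels the jump of the drift and $v=0$. Away from equilibrium such a cancellation is only partial. This suggests a question:

\begin{quote}
\emph{How rough can a potential $V(x,t)$ be before the diffusion with drift $-\nabla V$ ceases to be mimicked by its PF-ODE?}
\end{quote}

\subsection{Contributions}

On the torus a curl-free field is a gradient plus a constant. For $\beta>0$ and $0\le\tau\le1$, let $\mathcal G(\beta,\tau)$ be the class of drifts $f=c(t)-\nabla V$ on $\T^d\times[0,T]$ such that $c$ is smooth, $V$ is $C^\beta$ in $x$ uniformly in $t$, and $V$ is $C^\tau$ in $t$ uniformly in $x$. The velocity is then $v=c-\nabla\log(e^Vp)$.

\begin{theorem}[Thresholds for gradient drifts]\label{thm:main}
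Let $d\ge2$.
\begin{enumerate}
\item[\textup{(i)}] Suppose that $\beta>1$, or that $\min(\beta,\tau)>1/2$. Let $f\in\mathcal G(\beta,\tau)$, and let $p_0>0$ be such that $\nabla(V(\cdot,0)+\log p_0)$ is H\"older continuous. Then the PF-ODE has exactly one solution from every point. The maps $Z(t,\cdot)$ are $C^1$ diffeomorphisms, and $Z$ mimics $X$.
\item[\textup{(ii)}] Suppose that $\beta<1/2$, or that $\beta<1$ and $\tau<1/2$. Then there is $f\in\mathcal G(\beta,\tau)$ such that, for $p_0=1$, the density is positive and continuous, the velocity is continuous, and $Z(T,X_0)$ has a singular law for every measurable choice $Z$ of solutions of the PF-ODE.
\end{enumerate}
\end{theorem}

The two regions cover all pairs $(\beta,\tau)$ except their common boundary, which we do not treat. Part (i) also holds on $\R^d$, and one may add to the drift any H\"older field with H\"older curl (Theorem~\ref{thm:flow}).

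Part (i) cannot be proved by showing that $v$ is Lipschitz, Sobolev or $BV$, because in general it is none of these (Remark~\ref{rem:rough}). It rests on a criterion that does not involve diffusions (Theorem~\ref{thm:conj}): if $v$ and $\curl v$ are H\"older in space, and $v$ transports a positive density of class $C^\gamma$ in $(x,t)$ with $\gamma>1/2$, then a $C^1$ change of coordinates turns $v$ into a $C^1$ field. The examples in part (ii) show that the exponent $1/2$ in this criterion cannot be lowered in either variable.

\subsection{Relation with previous research}

The closest work is \cite{Cont}, with its sequel \cite{Cont2}. It applies the theory of DiPerna, Lions and Ambrosio \cite{DL,Amb}. For gradient drifts, the hypotheses on the score are verified in \cite[Proposition~5.4]{Cont} for time-independent potentials with bounded second and third derivatives. We need slightly more than half a derivative. On the other hand, \cite{Cont} allows a $BV$ rotational part, which we do not. Results on heat-flow and Langevin transport maps \cite{KM,FMS} and on Lipschitz scores \cite{Mooney,Iske} proceed through bounds on $\nabla v$, which are unavailable here.

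For the SDE, Flandoli, Gubinelli and Priola \cite{FGP} obtain a stochastic flow of diffeomorphisms for drifts that are H\"older in space and bounded in time. The case $\beta>1$ of Theorem~\ref{thm:main} is a deterministic counterpart of their theorem. Flandoli, Issoglio and Russo \cite{FIR} solve the SDE for drifts of regularity above $-1/2$, which corresponds to $\beta>1/2$. Their condition involves no H\"older regularity in time, so the threshold $\tau=1/2$ belongs to the PF-ODE alone. Colombo, Hess-Childs and Rowan \cite{CHR} study a different source of uniqueness below Lipschitz regularity, the sweeping effect in random velocity fields. Our fields are deterministic.

Several ideas in the proofs are borrowed. Removing a rough drift by a change of variables goes back to Zvonkin \cite{Zvonkin}. We build ours by Moser's deformation method \cite{Moser}, along the mollifications of the density. The error is a Lie bracket of gradient fields, the object that gives the curvature of Wasserstein space in the calculations of Otto and Lott \cite{Otto,Lott}. That such brackets generate density-preserving motions is the subject of \cite{KL}. Extracting a critical exponent from a mollification error of higher order is familiar from \cite{CET}. The counterexamples mix at finer and finer scales, following Aizenman and Depauw \cite{Aizenman,Depauw}; see \cite{CCS} for alternating shears and \cite{Papp} for the absence of measure-preserving selections. Those constructions use rotational fields. We produce the shears from potential flows, through the second-order particle drift known to Stokes and Darwin \cite{Darwin}.

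\subsection{Outline}

Section~\ref{sec:setting} states the assumptions and the standard results that we use. Section~\ref{sec:euler} proves that the density is $C^\gamma$ in space-time for some $\gamma>1/2$, and that the velocity is a H\"older function. Section~\ref{sec:lagrange} constructs the flow and proves Theorem~\ref{thm:main}(i). Section~\ref{sec:counter} proves part (ii). Section~\ref{sec:stability} treats learned velocities, and Section~\ref{sec:implications} discusses consequences.

\section{Setting and assumptions}\label{sec:setting}

Let $E$ be $\R^d$ or $\T^d$, and identify functions on $\T^d$ with periodic functions. H\"older norms include the supremum norm, and $C^a=B^a_{\infty,\infty}$ for $a<0$. We write $(\curl F)_{ij}=\partial_iF_j-\partial_jF_i$. A scalar diffusion coefficient $\sigma(t)$ bounded above and below reduces to \eqref{eq:sde} by a bi-Lipschitz time change; the assumptions then concern $2f/\sigma^2$.

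\begin{assumption}[Drift (D)]
For some $\gamma\in(\frac12,1)$ and $\alpha\in(0,1)$, we have $f=g-\nabla V$, where
\begin{enumerate}
\item[(D1)] $V\in C^\gamma(E\times[0,T])$;
\item[(D2)] $g$ and $\curl g$ belong to $L^\infty([0,T];C^\alpha(E))$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Initial density (I)]
$p_0$ is a positive probability density, and $h_0=e^{V(\cdot,0)}p_0$ satisfies $\nabla\log h_0\in C^\alpha(E)$.
\end{assumption}

Both cases of Theorem~\ref{thm:main}(i) satisfy (D) and (I). For $\beta>1$ put the whole drift into $g$, and for $\min(\beta,\tau)>1/2$ take $g=c$. Nothing is assumed about $\Div f$.

We use four standard results. For (T1) and (T2) see \cite[Chapters~13--14]{FH}, for (T3) see \cite[Section~8.11]{GT}, and for (T4) see \cite{AC}.

\begin{enumerate}
\item[(T1)] \emph{Young's product.} For $a,b\in(\frac12,1)$, the product $(F,G)\mapsto F\nabla G$ extends to a bounded bilinear map $C^a\times C^b\to C^{b-1}$, consistently in $a,b$. If $\zeta$ is supported in the unit ball, $\|\zeta\|_{C^1}\le1$, $r\le1$ and $\zeta^r_x=r^{-d}\zeta((\cdot-x)/r)$, then
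\[
|\langle(F-F(x))\nabla G,\zeta^r_x\rangle|\le C\|F\|_{C^a}\|G\|_{C^b}\,r^{a+b-1}.
\]

\item[(T2)] \emph{Parabolic Schauder estimate.} We write $F=\OO(r^a)$ at $z=(x_0,t_0)$ if, for all small $r$, the pairing of $F$ with $r^{-d-2}\psi((x-x_0)/r,(t-t_0)/r^2)$ is bounded by $Cr^a$, uniformly over $\psi$ supported in the unit ball with $\|\psi\|_{C^2}\le1$. Let $1<a<2$. If $h$ is bounded and $(\partial_t-\Delta)h=\OO(r^{a-2})$ uniformly in $z$, then $h$ is locally $C^{1,a-1}$ in $x$ and $C^{a/2}$ in $t$, with corresponding bounds.

\item[(T3)] \emph{Elliptic Schauder estimates.} Let $B$ be a ball, $0<\epsilon<1$, and $\rho\in C^\epsilon(\bar B)$ positive. The solution $\phi\in H^1_0(B)$ of $\Div(\rho\nabla\phi)=\Div F$ satisfies
\begin{equation}\label{eq:dir}
\|\nabla\phi\|_{C^\epsilon(B)}\le C\|F\|_{C^\epsilon(B)},
\end{equation}
where $C$ depends on $\rho$ only through $\|\rho\|_{C^\epsilon}$ and $\inf\rho$. For $B'\Subset B$, $k\ge0$ and any vector field $F$,
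\begin{equation}\label{eq:divcurl}
\|F\|_{C^{k+1,\epsilon}(B')}\le C\big(\|\Div F\|_{C^{k,\epsilon}(B)}+\|\curl F\|_{C^{k,\epsilon}(B)}+\|F\|_{L^\infty(B)}\big).
\end{equation}

\item[(T4)] \emph{Superposition.} Let $(p_t)$ be a narrowly continuous family of probability densities with $\partial_tp+\Div(pv)=0$ and $\iint p|v|/(1+|x|)<\infty$. Then the $p_t$ are the marginals of a probability measure on integral curves of $v$.
\end{enumerate}

\section{Eulerian viewpoint: regularity of density and velocity}\label{sec:euler}

Let $\log m$ be a mollification of $\log h_0$ at unit scale. By (I), all derivatives of $\log m$ of positive order are bounded, and $p_0/m$ belongs to $C^\gamma$ and is bounded away from zero. In particular $m$ is integrable. On the torus one may take $m=1$. The product $p\nabla V$ in \eqref{eq:fp} is defined by (T1).

\begin{theorem}[The marginal flow and its velocity]\label{thm:euler}
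Assume \textup{(D)} and \textup{(I)}, and let $\frac12<\gamma'<\gamma$.
\begin{enumerate}
\item[\textup{(a)}] Equation \eqref{eq:fp} has a unique solution with initial value $p_0$ and $p/m\in L^\infty_tC^{\gamma'}_x$. It is the limit of the densities of the diffusions with spatially mollified drift, each $p_t$ has mass one, and $\inf p/m>0$.
\item[\textup{(b)}] There are $\gamma_1>\frac12$ and $\alpha_1>0$ such that $p/m\in C^{\gamma_1}(E\times[0,T])$ and the velocity
\begin{equation}\label{eq:v}
v=f-\nabla\log p=g-\nabla\log(e^Vp)
\end{equation}
belongs, together with its curl, to $L^\infty_tC^{\alpha_1}_x$. Moreover $\partial_tp+\Div(pv)=0$.
\end{enumerate}
\end{theorem}

Part (a) is routine and uses only the spatial regularity of $V$. It identifies $p_t$ as the marginal density of $X$ when the drift is a distribution. Part (b) comes from the following cancellation between drift and score.

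\begin{lemma}[Cancellation]\label{lem:cancel}
Let $\frac12<\gamma<1$. On an open cylinder, suppose that $V$ is $C^\gamma$ in $(x,t)$, that $g\in L^\infty_tC^{2\gamma-1}_x$, and that $p\in L^\infty_tC^\gamma_x$ solves \eqref{eq:fp} with $f=g-\nabla V$. Then $h=e^Vp$ is locally $C^{1,2\gamma-1}$ in $x$ and $C^\gamma$ in $t$, with interior bounds depending only on these norms.
\end{lemma}

\begin{proof}
Testing \eqref{eq:fp} against a mollifier $\zeta^r_x$ and using (T1) gives $|\partial_t\langle p,\zeta^r_x\rangle|\le Cr^{\gamma-2}$. Hence $p$ oscillates by at most $Cr^\gamma$ on a parabolic cylinder of radius $r$, as does $V$. On the cylinder centred at $z=(x_0,t_0)$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\big|h-e^{V(z)}\big(p+p(z)(V-V(z))\big)\big|\le Cr^{2\gamma}.
\end{equation}
By \eqref{eq:fp},
\[
(\partial_t-\Delta)\big(p+p(z)V\big)=\Div\big((p-p(z))\nabla V\big)-\Div(pg)+p(z)\,\partial_tV .
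\]
Each term on the right is $\OO(r^{2\gamma-2})$ at $z$. For the first, write
\[
p(x,t)-p(z)=[p(x,t)-p(x_0,t)]+[p(x_0,t)-p(z)].
\]
The first bracket is handled by (T1). The second is at most $Cr^\gamma$, while $|\langle\nabla V,\zeta^r_{x_0}\rangle|\le Cr^{\gamma-1}$. For the second term, subtract $(pg)(x_0,t)$ under the divergence. For the third, subtract $V(x,t_0)$ under the time derivative and use $|V(x,t)-V(x,t_0)|\le Cr^{2\gamma}$.

Together with \eqref{eq:taylor}, this shows that $(\partial_t-\Delta)h=\OO(r^{2\gamma-2})$. Now apply (T2) with $a=2\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euler}]
(a) For $q=p/m$, equation \eqref{eq:fp} reads $\partial_tq=\Delta q+A_tq$, where
\[
A_tq=2\nabla\log m\cdot\nabla q+q\,\frac{\Delta m}m-\Div(qf)-qf\cdot\nabla\log m .
\]
By (T1), $A_t:C^{\gamma'}\to C^{\gamma-2}$ is bounded uniformly in $t$. The heat semigroup maps $C^{\gamma-2}$ to $C^{\gamma'}$ with norm at most $Ct^{-1+(\gamma-\gamma')/2}$, which is integrable. Duhamel's formula is therefore a contraction in $L^\infty_tC^{\gamma'}_x$ on intervals of a fixed short length. This gives existence and uniqueness.

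Spatial mollifications of $f$ converge in $L^\infty_tC^{\gamma''-1}_x$ for $\gamma'<\gamma''<\gamma$. The same estimate with $\gamma''$ shows that the corresponding solutions $q$ converge uniformly. The solution operator thus preserves mass and order. Finally, the solution started from $q\equiv1$ at any time stays above $1/2$ for a fixed time $t_0$, by Duhamel's formula. By comparison, $q\ge2^{-\lceil T/t_0\rceil}\inf p_0/m$.

(b) Smooth approximation in (T1) gives the chain rule
\begin{equation}\label{eq:chain}
\nabla p+p\nabla V=e^{-V}\nabla h,\qquad h=e^Vp .
\end{equation}
For $t<0$ set $V=V(\cdot,0)$, $g=\nabla\log h_0$ and $p=p_0$. The flux $\nabla p-pf$ vanishes there by \eqref{eq:chain}, so \eqref{eq:fp} holds across $t=0$. For $t>T$ set $V=V(\cdot,T)$, $g=0$, and continue the solution.

Choose $\gamma_1\in(\frac12,\gamma']$ with $\alpha_1:=2\gamma_1-1\le\alpha$. Apply Lemma~\ref{lem:cancel} with exponent $\gamma_1$ to $p/m(x_0)$, on unit cylinders centred at each $(x_0,t_0)\in E\times[0,T]$. The bounds are uniform, and $h/m$ is bounded below. This gives the regularity of $p=e^{-V}h$ and of $v=g-\nabla h/h$. Also $\curl v=\curl g$. By \eqref{eq:chain}, $pv=pf-\nabla p$, so the continuity equation holds.
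\end{proof}

\begin{remark}[The velocity is rough]\label{rem:rough}
Under (D), $\log p_t+V_t$ is $C^1$. If $V_t\notin BV_{\rm loc}$, the score is therefore not even a measure. The velocity can fail to be $BV$ already when $V=0$. For $\frac12<\gamma<1$, put
\[
p=1+\tfrac14\sum_{k\ge1}4^{-k\gamma}\cos(2\pi2^kx_1)\cos(4^kt),\qquad
J=\tfrac1{8\pi}\sum_{k\ge1}2^{k(1-2\gamma)}\sin(2\pi2^kx_1)\sin(4^kt).
\]
Then $\partial_tp+\partial_1J=0$. Thus $p$ is the marginal flow of the curl-free drift $f=p^{-1}(J+\partial_1p)e_1\in L^\infty_tC^{2\gamma-1}_x$, and $v=p^{-1}Je_1$. For a.e.\ $t$, the Fourier coefficients of $J$ at frequency $2^k$ are not $O(2^{-k})$. Hence $J$, and so $v$, is not $BV$.
\end{remark}

\section{Lagrangian viewpoint: a differentiable flow for a rough velocity}\label{sec:lagrange}

The next theorem is local and concerns an arbitrary continuity equation. We write $B_R$ for the ball of radius $R$ about the origin.

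\begin{theorem}[Conjugation to a $C^1$ field]\label{thm:conj}
Let $\frac12<\gamma<1$ and $0<\alpha<1$. On $\bar B_{R+4}\times[0,T]$, suppose that
\[
\partial_tp+\Div(pv)=0,\qquad 0<p\in C^\gamma_{x,t},\qquad v,\ \curl v\in L^\infty_tC^\alpha_x .
\]
Then there are $\Theta\in C([0,T];C^1(\bar B_{R+1};\R^d))$ and $u\in L^\infty([0,T];C^1(\bar B_{R+1};\R^d))$ such that:
\begin{enumerate}
\item[\textup{(i)}] $|\Theta_t(y)-y|\le\frac12$ and $|\nabla\Theta_t-I|\le\frac12$. In particular $\Theta_t$ is injective and its image contains $B_R$.
\item[\textup{(ii)}] For every absolutely continuous curve $x(t)$ in $B_R$, the curve $y(t)=\Theta_t^{-1}(x(t))$ is absolutely continuous and
\begin{equation}\label{eq:conj}
\dot y=u(y,t)+\nabla\Theta_t(y)^{-1}\big(\dot x-v(x,t)\big).
\end{equation}
\end{enumerate}
The norm of $u$ is bounded in terms of $d,R,\alpha,\gamma$, $\inf p$ and the norms of $p$, $v$ and $\curl v$.
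\end{theorem}

\begin{remark}[Idea of the proof]
Mollify $p$ in space-time at scale $\lambda$. The resulting density can be transported in $t$, and also in $\lambda$, by fields that are gradients up to a regular term. The flow in $\lambda$ is our change of coordinates. The two motions do not commute, but the divergence and curl of their bracket are essentially quadratic in quantities of size $\lambda^{\gamma-1}$. The bracket therefore has Lipschitz norm about $\lambda^{2\gamma-2}$, which is integrable exactly when $\gamma>1/2$.
\end{remark}

\begin{proof}
Fix $0<\epsilon<\min(\alpha,\gamma-\frac12)$, and put
\[
\kappa=\gamma-\epsilon>\tfrac12,\qquad \nu=\min(2\kappa-1,\alpha-\epsilon)>0,\qquad B=B_{R+3}.
\]
We write $\|\cdot\|_k$ for the spatial $C^{k,\epsilon}$ norm. All estimates are uniform in a.e.\ $t$ and in $0<\lambda\le\frac12$. Norms are taken on $B$, except after a use of \eqref{eq:divcurl}, which shrinks the ball slightly. The ball always contains $B_{R+2}$.

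\emph{Step 1: mollification.} Extend $p$ as a constant in time, and $v$ by zero, for $t<0$ and for $t>T$. The continuity equation still holds. Let $\varphi(y,s)$ be a nonnegative mollifier supported in the unit ball of $\R^{d+1}$. Set
\[
p^\lambda(x,t)=\int p(x-\lambda y,t-\lambda s)\,\varphi(y,s)\,\dd y\,\dd s,\qquad \ell=\log p^\lambda,
\]
and define $(pv)^\lambda$ in the same way. If $\partial$ is any of $\partial_t,\partial_\lambda,\partial_{x_i}$, the usual mollifier estimates give
\begin{equation}\label{eq:moll}
\|p^\lambda\|_0\le C,\qquad\|\partial p^\lambda\|_k+\|\partial\ell\|_k\le C\lambda^{\kappa-1-k}\quad(k=0,1).
\end{equation}
By the continuity equation,
\begin{equation}\label{eq:fluxes}
\begin{gathered}
\partial_tp^\lambda=-\Div(pv)^\lambda,\qquad \partial_\lambda p^\lambda=-\Div K^\lambda,\\
K^\lambda(x,t)=\int(yp-spv)(x-\lambda y,t-\lambda s)\,\varphi(y,s)\,\dd y\,\dd s,
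\end{gathered}
\end{equation}
and $\|(pv)^\lambda\|_0+\|K^\lambda\|_0\le C$.

Multiply $v$ by a cut-off equal to one on $B$, and let $b$ be the Biot--Savart field of the curl of the product. Then $b$ is locally in $L^\infty_tC^{1,\alpha}_x$, and $\curl b=\curl v$ on $B$. Let $b^\lambda$ be the mollification of $b$ in space only, and put $\omega^\lambda=\curl b^\lambda$. Then
\begin{equation}\label{eq:b}
\|b^\lambda\|_1+\|\partial_\lambda b^\lambda\|_0\le C,\qquad
\|\partial_\lambda\omega^\lambda\|_0+\|\nabla\omega^\lambda\|_0\le C\lambda^{\alpha-\epsilon-1}.
\end{equation}

\emph{Step 2: two velocity fields.} On $B$ define
\[
v^\lambda=v-b+b^\lambda+\nabla\phi^\lambda,\qquad \xi^\lambda=\nabla\chi^\lambda,
\]
where $\phi^\lambda,\chi^\lambda\in H^1_0(B)$ solve
\begin{equation}\label{eq:two}
\partial_tp^\lambda+\Div(p^\lambda v^\lambda)=0,\qquad
\partial_\lambda p^\lambda+\Div(p^\lambda\xi^\lambda)=0 .
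\end{equation}
Thus
\begin{equation}\label{eq:system}
\begin{aligned}
\Div v^\lambda&=-\partial_t\ell-v^\lambda\cdot\nabla\ell,&\qquad\curl v^\lambda&=\omega^\lambda,\\
\Div\xi^\lambda&=-\partial_\lambda\ell-\xi^\lambda\cdot\nabla\ell,&\curl\xi^\lambda&=0 .
\end{aligned}
\end{equation}
The function $\chi^\lambda$ is smooth in $(x,t,\lambda)$ up to $\partial B$. For fixed $t$, the map $\lambda\mapsto\phi^\lambda\in C^{1,\epsilon}(\bar B)$ is smooth, and by \eqref{eq:system} the field $v^\lambda$ is smooth in $(x,\lambda)$ inside $B$. We shall never differentiate $v^\lambda$ in $t$.

By \eqref{eq:dir} and \eqref{eq:fluxes}, $\|v^\lambda\|_0+\|\xi^\lambda\|_0\le C$ on $B$. Insert this and \eqref{eq:moll} in \eqref{eq:system}, and apply \eqref{eq:divcurl}, first with $k=0$ and then with $k=1$. We obtain
\begin{equation}\label{eq:vxi}
\|v^\lambda\|_1+\|\xi^\lambda\|_1\le C\lambda^{\kappa-1},\qquad \|\xi^\lambda\|_2\le C\lambda^{\kappa-2}.
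\end{equation}

We also have $\Div(p^\lambda\nabla\phi^\lambda)=\Div F^\lambda$, with $F^\lambda=(pv)^\lambda-p^\lambda(v-b+b^\lambda)$. As $\lambda\to0$, $F^\lambda$ tends to zero in $L^1(B\times[0,T])$ and stays bounded in $L^\infty_tC^{\min(\alpha,\gamma)}_x$. By interpolation it tends to zero in $L^1_tC^\epsilon_x$. Hence \eqref{eq:dir} gives
\begin{equation}\label{eq:consistent}
v^\lambda\to v\quad\text{in }L^1([0,T];L^\infty(B)).
\end{equation}

\emph{Step 3: the bracket.} In this step we omit the superscript $\lambda$. Put
\[
w=\partial_\lambda v-\partial_t\xi+\xi\cdot\nabla v-v\cdot\nabla\xi .
\]
Differentiate the first equation of \eqref{eq:two} in $\lambda$ and the second in $t$, and subtract:
\begin{equation}\label{eq:cross}
\Div\big(p(\partial_\lambda v-\partial_t\xi)\big)=\Div(\xi\,\partial_tp-v\,\partial_\lambda p).
\end{equation}
Here $\partial_\lambda v-\partial_t\xi=\partial_\lambda b+\nabla(\partial_\lambda\phi-\partial_t\chi)$, and $\partial_\lambda\phi-\partial_t\chi$ vanishes on $\partial B$. So \eqref{eq:dir}, \eqref{eq:moll} and \eqref{eq:b} give $\|\partial_\lambda v-\partial_t\xi\|_0\le C\lambda^{\kappa-1}$. With \eqref{eq:vxi},
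\begin{equation}\label{eq:w0}
\|w\|_0\le C\lambda^{\kappa-1}.
\end{equation}

By antisymmetry, $\sum_{i,j}\partial_i\partial_j\big(p(v_i\xi_j-\xi_iv_j)\big)=0$. Expanding the inner derivative and using \eqref{eq:two}, this reads
\[
\Div\big(p(\xi\cdot\nabla v-v\cdot\nabla\xi)\big)=\Div(v\,\partial_\lambda p-\xi\,\partial_tp).
\]
Adding \eqref{eq:cross} gives $\Div(pw)=0$. Therefore
\[
\|\Div w\|_0=\|w\cdot\nabla\ell\|_0\le C\lambda^{2\kappa-2}.
\]
Since $\curl\xi=0$, we also have
\[
(\curl w)_{ij}=(\partial_\lambda+\xi\cdot\nabla)\omega_{ij}
+\partial_i\xi\cdot\nabla v_j-\partial_j\xi\cdot\nabla v_i
-\partial_iv\cdot\nabla\xi_j+\partial_jv\cdot\nabla\xi_i .
\]
By \eqref{eq:b} and \eqref{eq:vxi}, $\|\curl w\|_0\le C(\lambda^{\alpha-\epsilon-1}+\lambda^{2\kappa-2})$. Now \eqref{eq:divcurl} yields
\begin{equation}\label{eq:w1}
\|w\|_1\le C\lambda^{\nu-1}.
\end{equation}

\emph{Step 4: the change of coordinates.} For $y\in\bar B_{R+1}$ and $0<\lambda\le\lambda_0$, solve
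\[
\partial_\lambda\Theta^\lambda_t(y)=\xi^\lambda(\Theta^\lambda_t(y),t),\qquad\Theta^{\lambda_0}_t(y)=y .
\]
We have $|\xi^\lambda|\le C$ and $\int_0^{\lambda_0}\|\nabla\xi^\lambda\|_\infty\,\dd\lambda\le C\lambda_0^\kappa$. We can therefore fix $\lambda_0$ so that every $\Theta^\lambda$ satisfies (i). As $\lambda\to0$, $\Theta^\lambda$ converges in $C_tC^1_x$ to a map $\Theta$ satisfying (i). The equation for the second variation and \eqref{eq:vxi} give
\begin{equation}\label{eq:second}
\|\nabla^2\Theta^\lambda\|_\infty\le C\int_\lambda^{\lambda_0}\mu^{\kappa-2}\,\dd\mu\le C\lambda^{\kappa-1}.
\end{equation}

Define $u^\lambda$ by
\begin{equation}\label{eq:u}
\nabla\Theta^\lambda\,u^\lambda=v^\lambda\circ\Theta^\lambda-\partial_t\Theta^\lambda .
\end{equation}
Differentiate in $\lambda$. With $v^\lambda$, $\xi^\lambda$ and their derivatives evaluated at $\Theta^\lambda$,
\[
\nabla\xi^\lambda\,\nabla\Theta^\lambda u^\lambda+\nabla\Theta^\lambda\,\partial_\lambda u^\lambda
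=\partial_\lambda v^\lambda+\nabla v^\lambda\,\xi^\lambda-\partial_t\xi^\lambda-\nabla\xi^\lambda\,\partial_t\Theta^\lambda .
\]
After substituting \eqref{eq:u}, the terms in $\partial_t\Theta^\lambda$ cancel, and
\[
\partial_\lambda u^\lambda=(\nabla\Theta^\lambda)^{-1}\,w^\lambda\circ\Theta^\lambda .
\]
By \eqref{eq:w0}, \eqref{eq:w1} and \eqref{eq:second},
\[
\|\partial_\lambda u^\lambda\|_{C^1}\le C\big(\lambda^{\nu-1}+\lambda^{2\kappa-2}\big)\le C\lambda^{\nu-1}.
\]
This is integrable at zero. Since $u^{\lambda_0}=v^{\lambda_0}$ is bounded in $C^1$, the fields $u^\lambda$ converge in $L^\infty_tC^1_x$ to a field $u$, with the stated bound.

\emph{Step 5: passage to the limit.} Let $y^\lambda(t)=(\Theta^\lambda_t)^{-1}(x(t))$. As $\Theta^\lambda$ is smooth, \eqref{eq:u} gives
\[
\dot y^\lambda=u^\lambda(y^\lambda,t)+\nabla\Theta^\lambda_t(y^\lambda)^{-1}\big(\dot x-v^\lambda(x,t)\big).
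\]
We have $|y^\lambda-y|\le2\|\Theta^\lambda-\Theta\|_\infty\to0$. By Step 4 and \eqref{eq:consistent}, the right-hand side converges in $L^1(\dd t)$ to that of \eqref{eq:conj}. This proves (ii).
\end{proof}

\begin{theorem}[Well-posedness and transport]\label{thm:flow}
Assume \textup{(D)} and \textup{(I)} on $E=\R^d$ or $\T^d$. Exactly one integral curve of \eqref{eq:v} passes through each point of $E\times[0,T]$, and it is defined on $[0,T]$. The maps $Z(t,\cdot)$ are $C^1$ diffeomorphisms of $E$, bi-Lipschitz uniformly in $t$, and
\[
Z(t,\cdot)_\#p_0=p_t,\qquad \det\nabla Z(t,x)=\frac{p_0(x)}{p_t(Z(t,x))}\quad\text{for all }x,t .
\]
In particular, the forward and reverse flows are regular Lagrangian flows.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:euler}, $v$ is bounded and continuous in $x$. Integral curves therefore exist on $[0,T]$, and each moves by at most $T\|v\|_\infty$. Put $R=T\|v\|_\infty+2$. Theorem~\ref{thm:conj} applies to the pair $(p/m(x_0),v)$ on the ball of radius $R+4$ about any $x_0$, with constants independent of $x_0$.

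By \eqref{eq:conj}, $\Theta_t^{-1}$ maps integral curves of $v$ to integral curves of $u$. This gives uniqueness in both time directions, so $Z(t,\cdot)$ is a bijection. Near $x_0$ we have $Z(t,\cdot)=\Theta_t\circ Y_t\circ\Theta_0^{-1}$, where $Y$ is the flow of $u$. Hence $Z(t,\cdot)$ is $C^1$, with $\det\nabla Z>0$ and $|\nabla Z|+|(\nabla Z)^{-1}|\le C$.

By uniqueness, the measure given by (T4) is the law of $Z(\cdot,X_0)$. Thus $Z(t,\cdot)_\#p_0=p_t$. The Jacobian formula follows by a change of variables and continuity.
\end{proof}

This proves Theorem~\ref{thm:main}(i).

\begin{remark}[Unbounded drifts and other initial laws]
Lemma~\ref{lem:cancel} and Theorem~\ref{thm:conj} are local. Suppose that (D) holds only locally, as for $g=-x$. Let $p$ be a positive solution of \eqref{eq:fp} on $\R^d\times(0,T)$ that is locally in $L^\infty_tC^{\gamma'}_x$ for some $\gamma'>1/2$. The same proof shows that integral curves are unique and form a local $C^1$ flow. If the $p_t$ have mass one and $\int_s^t\!\int p|v|/(1+|x|)<\infty$, then (T4) shows that almost every curve is defined on $[s,t]$ and that the flow transports $p_s$ to $p_t$.
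\end{remark}

\section{Two counterexamples}\label{sec:counter}

In the counterexample of \cite[Section~6]{Cont}, the PF-ODE still mimics the diffusion, and the failure of well-posedness disappears after early stopping. In the following examples mimicking itself fails, at a positive time.

\begin{theorem}[Failure of mimicking]\label{thm:counter}
Let $d\ge2$ and $t_*=T/2$. There are drifts $f=c(t)-\nabla V$ on $\T^d$ with either of the following regularities.
\begin{enumerate}
\item[\textup{(A)}] For a prescribed $\beta<1$: $c=0$, and $f\in\mathcal G(\beta,\tau)$ for every $\tau<1/2$.
\item[\textup{(B)}] For a prescribed $\beta<1/2$: $c$ is smooth and $V\in C^\infty([0,T];C^\beta(\T^d))$.
\end{enumerate}
In both cases $f$ vanishes for $t\le t_*$ and is smooth for $t>t_*$. The marginal flow from $p_0=1$ is positive and has the same regularity as $V$. The velocity is continuous, curl-free, and H\"older in $x$ uniformly in $t$. If $Z$ is Borel and $Z(\cdot,x)$ solves \eqref{eq:pf} for a.e.\ $x$, then $Z(t,\cdot)_\#p_0$ is singular for every $t>t_*$.
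\end{theorem}

In particular there is no regular Lagrangian flow. Theorem~\ref{thm:counter} implies Theorem~\ref{thm:main}(ii).

\subsection{Shears that lose information}

Let $(i,j)=(1,2)$ for even $n$ and $(i,j)=(2,1)$ for odd $n$. With $\{\cdot\}$ denoting the fractional part, put
\[
S_n(\eta)=2^{-n-1}\{3\cdot2^n\eta\}.
\]

\begin{lemma}\label{lem:loss}
For $n\ge n_0$, let $M_n:\T^2\to\T^2$ be Borel maps that preserve Lebesgue measure and satisfy
\begin{equation}\label{eq:shear}
\operatorname{dist}\big(M_n(y),\,y-S_n(y_j)e_i\big)\le Cn^{-2}2^{-n}
\end{equation}
outside a set of measure at most $Cn^{-2}$. Then $\Pi=\lim_nM_n\circ\dots\circ M_{n_0}$ exists a.e., and $\{y:y=H(\Pi(y))\}$ is null for every Borel map $H:\T^2\to\T^2$.
\end{lemma}

\begin{proof}
Let $Y^{n_0}$ be uniform and $Y^{n+1}=M_n(Y^n)$. Each $Y^n$ is uniform. By Borel--Cantelli, \eqref{eq:shear} almost surely holds at $y=Y^n$ for all large $n$. Hence $Y^n$ converges to a limit $Y^\infty$. Consider the phase
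\[
P_n=2^{n+1}Y^n_i+2^nY^n_j\pmod 1 .
\]
The indices are exchanged at the next step, so for large $n$
\[
P_{n+1}=2^{n+2}Y^{n+1}_j+2^{n+1}Y^{n+1}_i
=2^{n+2}Y^n_j+2^{n+1}Y^n_i-3\cdot2^nY^n_j+O(n^{-2})=P_n+O(n^{-2}).
\]
Thus $P_n$ converges almost surely to a Borel function $P$ of $Y^{n_0}$.

For each nonzero $(k,l)\in\mathbb Z^2\times\mathbb Z$, the quantity $k\cdot Y^n+lP_n$ is, for large $n$, a nonzero integer linear form in $Y^n$. It is then uniform modulo one. Passing to the limit in Fourier coefficients shows that $(Y^\infty,P)$ is uniform on $\T^3$. On the event $Y^{n_0}=H(Y^\infty)$, this pair lies on the graph of a Borel function from $\T^2$ to $\T$. Such a graph is null.
\end{proof}

\subsection{Shears produced by potential flows}

A particle crossing a periodic laminate is slower on average than the applied field. The next lemma lets this slowdown vary from one lane to another. Its proof is in Appendix~\ref{app}.

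\begin{lemma}[Laminate]\label{lem:cell}
Use coordinates $(s,\eta)$ on $\T^2$, and let $1/r\in\mathbb N$. Let $a(\eta)$ be smooth and periodic, with $r^k|a^{(k)}|\le\delta$ for $0\le k\le3$, where $\delta$ is smaller than an absolute constant. Put
\[
\phi(s,\eta)=\frac r{2\pi}\,a(\eta)\sin\frac{2\pi s}r .
\]
There is a smooth positive probability density $\rho$, with period $r$ in $s$ and with every period of $a$ in $\eta$, such that
\[
\Div\big(\rho(e_s+\nabla\phi)\big)=0,\qquad|\rho-1|+r|\nabla\rho|\le C\delta .
\]
On a line where $a$ is locally constant, the flow of $e_s+\nabla\phi$ over a time $\Lambda$ fixes $\eta$ and increases $s$ by $\Lambda\sqrt{1-a^2}$, up to an error of at most $r$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
We first take $d=2$. Choose $\theta$ with $\beta<(1+\theta)/2$, where $0<\theta<1$ in case (A) and $-1<\theta<0$ in case (B). For $n\ge n_0$, with $n_0$ large, set
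\[
r=n^{-4}2^{-n},\qquad\Lambda=2^{\lfloor\theta n\rfloor},\qquad\delta=(2^{-n}/\Lambda)^{1/2}\asymp2^{-n(1+\theta)/2}.
\]
We write $A\lessapprox B$ if $A\le Cn^CB$ with $C$ independent of $n$.

\emph{Step 1: the pattern.} Take $(s,\eta)=(x_i,x_j)$. Starting from $0$, divide the $\eta$-circle into $3\cdot2^nn^2$ equal arcs. On the interior of an arc $J$, $S_n$ differs from its midpoint value $S_J$ by at most $n^{-2}2^{-n}$. Define $a_J\in[0,\delta]$ by
\[
\Lambda\Big(1-\sqrt{1-a_J^2}\Big)=S_J .
\]
Let $a=a_J$ at the points of $J$ at distance at least $r$ from its ends, and cut $a$ off smoothly to zero at the ends. Using the same cut-off on each arc, $a$ has period $2^{-n}$ and $r^k|a^{(k)}|\le C\delta$ for $k\le3$. Lemma~\ref{lem:cell} gives $\phi$ and $\rho$, both of period $2^{-n}$ in each variable.

For $0\le\sigma\le1$ put $\rho_\sigma=1+\sigma(\rho-1)$, and let $\chi_\sigma$ be the mean-zero solution of $\Div(\rho_\sigma\nabla\chi_\sigma)=1-\rho$. It also has period $2^{-n}$. After rescaling the period cell to unit size, $\rho-1$ has $C^1$ norm at most $Cn^4\delta$, which is small. Schauder estimates for the equation and its $\sigma$-derivatives give, for each fixed $l$,
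\begin{equation}\label{eq:chi}
|\nabla^k\partial_\sigma^l\chi_\sigma|\lessapprox\delta\,2^{(k-2)n}\qquad(k=0,1,2).
\end{equation}

\emph{Step 2: a loop of densities.} Stage $n$ consists of four phases, each of duration $n^{-2}$. In each phase, $\sigma(t)$ goes from $0$ to $1$ as a rescaled copy of a fixed smooth step that is constant near both ends. Put $\vartheta=\Lambda\sigma$.
\begin{enumerate}
\item Switch on the pattern: $p=\rho_\sigma$ and $v=\dot\sigma\nabla\chi_\sigma$.
\item In case (A), move the pattern: $p=\rho(x+\vartheta e_i)$ and $v=\dot\vartheta\,\nabla\phi(x+\vartheta e_i)$. In case (B), drive a current through it: $p=\rho$ and $v=\dot\vartheta\,(e_i+\nabla\phi)$.
\item Switch off the pattern by reversing phase 1.
\item Keep $p=1$, with $v=0$ in case (A) and $v=-\dot\vartheta e_i$ in case (B).
\end{enumerate}
Each pair solves the continuity equation. The phases join smoothly because $\Lambda$ is a multiple of $2^{-n}$. The density starts and ends at $1$, so the flow map $M_n$ of the stage preserves Lebesgue measure.

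By \eqref{eq:chi}, phases 1 and 3 move points by less than $r$. Suppose that $y_j$ lies in an arc $J$, at distance more than $2r$ from its ends. This excludes a set of measure $12n^{-2}$. After phase 1 the particle is on a line where $a$ is locally equal to $a_J$. In phase 2, the point $x+\vartheta e_i$ in case (A), or $x$ in case (B), follows the field $e_i+\nabla\phi$ in the time variable $\vartheta$. By Lemma~\ref{lem:cell}, phases 2 and 4 together displace the particle by $(-S_J+O(r))e_i$. Thus $M_n$ satisfies \eqref{eq:shear}.

\emph{Step 3: the drift.} Let $t_n=t_*+4\sum_{k\ge n}k^{-2}$, and take $n_0$ so large that $t_{n_0}<T$. On $[t_{n+1},t_n]$ run stage $n$ backwards in time, reversing the sign of its velocity. Outside $(t_*,t_{n_0})$ put $p=1$ and $v=0$. In every phase $v=c(t)+\nabla\Phi$, where $\Phi$ is zero or the displayed multiple of $\chi_\sigma$ or $\phi$. Define
\[
V=-\Phi-\log p,\qquad f=c-\nabla V=v+\nabla\log p .
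\]

Let $V_n,\Phi_n,c_n$ be the contributions of stage $n$, extended by zero; they are smooth. Lemma~\ref{lem:cell} and \eqref{eq:chi} give, using $2^{-n}\le\Lambda\le2^n$,
\[
|V_n|+2^{-n}|\nabla V_n|\lessapprox\delta,\qquad
|\nabla\Phi_n|+2^{-n}|\nabla^2\Phi_n|\lessapprox\Lambda\delta\asymp2^{-n(1-\theta)/2}.
\]
By interpolation, $\|V_n\|_{L^\infty_tC^\beta_x}\lessapprox\delta2^{n\beta}$, which is summable. Likewise $\sum\nabla\Phi_n$ converges in $C_tC^\alpha_x$ for $\alpha<(1-\theta)/2$.

In case (A), $c=0$ and $|\partial_tV_n|\lessapprox\Lambda2^n\delta=\delta^{-1}$. The $C^\tau$ norm of $V_n$ in time is therefore $\lessapprox\delta^{1-2\tau}$, which is summable for $\tau<1/2$. In case (B) the pattern does not move, so each time derivative costs only a power of $n$. Also $|c_n^{(l)}|\lessapprox\Lambda$, which is summable because $\theta<0$. This gives the stated regularity of $V$ and $c$. The same estimates hold for $\log p$.

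\emph{Step 4: identification of the marginals.} Keeping only finitely many stages gives a smooth drift, whose diffusion has the corresponding truncation of $p$ as its density. These densities and their velocities converge uniformly. Hence $p$ solves the Fokker--Planck equation in the form
\[
\partial_tp=\Div(e^{-V}\nabla h-pc),\qquad h=e^Vp=e^{-\Phi},
\]
and $v=c-\nabla\log h$ is its PF velocity. The solution is unique. In case (A) this follows from the proof of Theorem~\ref{thm:euler}(a), since $(1+\theta)/2>1/2$. In case (B), $\partial_tV$ is bounded, and testing the equation against $h$ gives
\[
\frac{\dd}{\dd t}\int e^{-V}h^2\le\big(\|\partial_tV\|_\infty+|c|^2\big)\int e^{-V}h^2 .
\]
By linearity, this gives uniqueness among solutions with $h\in L^2_tH^1_x$.

\emph{Step 5: failure of mimicking.} Integral curves are constant on $[0,t_*]$, and $v$ is smooth on $(t_*,T]$. A curve that is at $y$ at time $t_{n_0}$ was at $M_n\circ\dots\circ M_{n_0}(y)$ at time $t_{n+1}$. It therefore started at $\Pi(y)$. For $Z$ as in the statement, put $H=Z(t_{n_0},\cdot)$. Then $\Pi(H(x))=x$ for a.e.\ $x$, so $H(x)$ lies in $\{y:y=H(\Pi(y))\}$. This set is null by Lemma~\ref{lem:loss}. Thus $Z(t_{n_0},\cdot)_\#p_0$ is singular, and the smooth flow carries this conclusion to every $t>t_*$.

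For $d>2$, extend $p$ and $V$ independently of $x_3,\dots,x_d$. These coordinates are constant along integral curves. Apply the argument to each slice and use Fubini's theorem.
\end{proof}

\begin{remark}[The assumption on the curl is needed]\label{rem:curl}
In stage $n$ take instead $p=1$ and $f=v=-\dot\sigma\widetilde S_n(x_j)e_i$, where $\widetilde S_n$ equals $S_J$ on each arc $J$ and is cut off as in Step 1. This gives a divergence-free drift of Depauw type, which lies in $C^\infty_tC^\alpha_x$ for every $\alpha<1$. Step 5 applies unchanged. So the condition on $\curl g$ cannot be dropped from (D2).
\end{remark}

\section{Stability under a learned velocity}\label{sec:stability}

In \cite[Section~7]{Cont}, the error of the flow is logarithmic in the velocity error for Sobolev fields, and linear when $\nabla f$ and $\nabla^2\log p$ are bounded. The linear rate persists under (D), where both may be distributions.

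\begin{proposition}[Linear stability]\label{prop:stab}
Assume \textup{(D)} and \textup{(I)}. There is $C$ such that, for every $x$ and every absolutely continuous curve $z:[0,T]\to E$,
\begin{equation}\label{eq:stab}
\sup_{t\le T}|z(t)-Z(t,x)|\le C\Big(|z(0)-x|+\int_0^T|\dot z(t)-v(z(t),t)|\,\dd t\Big).
\end{equation}
In particular, let $\hat v$ be a Borel field and $\hat Z$ a measurable family of its integral curves, with $\hat Z(0,x)=x$.
\begin{enumerate}
\item[\textup{(i)}] We have $\sup_{t,x}|\hat Z-Z|\le C\int_0^T\sup_x|\hat v-v|\,\dd t$.
\item[\textup{(ii)}] If $\hat Z(t,\cdot)_\#p_0\le Lp_t$ for all $t$, then
\[
\mathbb E\sup_{t\le T}|\hat Z(t,X_0)-Z(t,X_0)|^2\le C^2LT\int_0^T\!\!\int_E|\hat v-v|^2p_t\,\dd x\,\dd t .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Lift to $\R^d$ if $E=\T^d$, and let $D$ be the bracket in \eqref{eq:stab}. If $D\ge1$, the estimate follows from the boundedness of $v$. If $D<1$, both curves stay in the ball of radius $R=T\|v\|_\infty+2$ about $x$. Apply \eqref{eq:conj} to both curves, use Gr\"onwall's inequality for the Lipschitz field $u$, and return to the original coordinates with Theorem~\ref{thm:conj}(i). This proves \eqref{eq:stab}. Taking $z=\hat Z(\cdot,x)$ gives (i), and (ii) follows by the Cauchy--Schwarz inequality.
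\end{proof}

\section{Implications for deterministic sampling}\label{sec:implications}

\begin{enumerate}
\item \textbf{The rotational part of the drift is what needs a derivative.} The Eulerian theory of \cite{Cont} differentiates the drift only through its divergence. Theorem~\ref{thm:flow} differentiates it only through its curl. A rotational drift of regularity just below $1$ can defeat the PF-ODE (Remark~\ref{rem:curl}), whereas a time-independent gradient drift of regularity just above $-1/2$ cannot.

\item \textbf{Invertibility and likelihoods do not require a bounded divergence.} Under (D) and (I), encoding and decoding are inverse $C^1$ maps, and the change-of-variables formula holds at every point. This is so even when $\Div v$ is not a function.

\item \textbf{For a rough potential, the velocity is the quantity to learn.} The score may be a distribution, while $v$ is bounded and H\"older. Proposition~\ref{prop:stab} requires no differentiability of the approximation $\hat v$.

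\item \textbf{The deterministic sampler is sensitive to the time regularity of the potential.} For $1/2<\beta<1$, the marginals are well defined whatever the value of $\tau$. The PF-ODE reproduces them when $\tau>1/2$, and can fail to do so when $\tau<1/2$.
\end{enumerate}

\appendix
\section{Proof of Lemma~\ref{lem:cell}}\label{app}

We recover the density by integrating along field lines, as in \cite{BMT}. Since $1+\partial_s\phi\ge1/2$, the field lines of $e_s+\nabla\phi$ are graphs $\eta(s)$. A positive function $\rho$ satisfies $\Div(\rho(e_s+\nabla\phi))=0$ exactly when
\[
\frac{\dd}{\dd s}\log\rho=-\frac{\Delta\phi}{1+\partial_s\phi}
\qquad\text{along the solutions of}\qquad
\frac{\dd\eta}{\dd s}=\frac{\partial_\eta\phi}{1+\partial_s\phi}.
\]
Solve these equations on $\R^2$, with $\rho=1$ on $\{s=0\}$. This defines a smooth positive function.

Both right-hand sides are odd and $r$-periodic in $s$. By uniqueness, $\eta(s)$ and $\log\rho(s,\eta(s))$ are even. They therefore take the same values at $s=\pm r/2$, and so are $r$-periodic. Hence $\rho$ has period $r$ in $s$. It inherits every period of $a$ in $\eta$.

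In the variables $(s/r,\eta/r)$, both right-hand sides have $C^1$ norm at most $C\delta$. Gr\"onwall's inequality over one period gives $|\log\rho|+r|\nabla\log\rho|\le C\delta$. Dividing $\rho$ by its mean gives the required probability density.

Where $a$ is locally constant, the motion is $\dot\eta=0$, $\dot s=1+a\cos(2\pi s/r)$. One period is crossed in time
\[
\int_0^r\frac{\dd s}{1+a\cos(2\pi s/r)}=\frac r{\sqrt{1-a^2}},
\]
which proves the last assertion. \qed

\end{document}
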